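# The trade-off between storage and first-step retrieval in Hopfield networks with vector neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hopfield network of spherical spins in dimension $d$ denoises a pattern in one step up to a load $\alpha\propto d$. According to replica theory, it stores patterns only up to $\alpha\propto1/d$. We ask how much of this trade-off is unavoidable. We keep Hebb's rule and let the neurons take values in any homogeneous, isotropic subset of the unit sphere of $\mathbb R^d$, with uniformly distributed patterns. Let $\widetilde\alpha$ be the largest load at which one update amplifies a faint cue. Let $\alpha_c$ be the largest load at which, at some temperature, an extensive free-energy barrier protects a memory. We prove that, for $N\to\infty$ followed by $d\to\infty$, the attainable values of $x=\widetilde\alpha/d$ and $y=2\alpha_c\log d/d^2$ form exactly the region $x+\sqrt y\le1$, $x,y\ge0$. The upper bound holds at all temperatures, including zero, and does not assume replica symmetry. The neurons that attain it store their patterns at a temperature of order $1/\log d$.

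## I. Introduction

An associative memory should improve a corrupted cue, and it should hold a memory once it has found it. In the Ising Hopfield model both abilities are lost at a load $\alpha=P/N$ of order one [1, 2], where $P$ is the number of patterns and $N$ the number of neurons. Denoising nevertheless survives as a transient above the storage capacity [2, 3].

Nicoletti, D'Amico and Negri [4] found that the two abilities separate for spins on the unit sphere of $\mathbb R^d$. The first-step capacity grows linearly in $d$, while the replica-symmetric storage capacity decays as $4/(27d)$. They describe this as a trade-off, and leave open why the first-step capacity grows.

Other state spaces store much more. Replica calculations for Potts neurons give a capacity quadratic in the number of states, up to logarithms [5]. Galitski [6] recently formulated Hebbian networks on manifolds, and found by replicas and simulations that complex projective spaces have a rapidly growing capacity. This suggests a question that, to our knowledge, has not been asked: *must a neuron that denoises well store badly, and what is the best compromise?*

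An answer requires an upper bound on storage that holds for all state spaces. Rigorous work on barriers, starting with Newman [7], has mostly produced lower bounds. The equilibrium free energy of the Ising model has now been determined [8], but we need to exclude metastable states, for neurons whose glassy phase is unknown.

**Contributions.** We express the first-step capacity through the geometry of the state space. We bound the storage capacity through a single-neuron inference problem, by a cavity argument that allows any form of replica symmetry breaking. We then construct neurons for which the bound is asymptotically exact.

**Summary of results.** For homogeneous isotropic neurons with uniform patterns, we prove the following.

- *The first-step capacity for faint cues is the squared Gaussian width of the state space* (Section III). The sphere maximizes it.
- *The two capacities obey a sharp law at large $d$* (Sections IV and V). A neuron with $\widetilde\alpha\simeq xd$ has $\alpha_c\le[(1-x)^2+o(1)]\,d^2/(2\log d)$. Every pair allowed by this inequality is attained, at a suitable positive temperature.
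- *First-step capacity also costs accuracy* (Section IV). At loads $\alpha\gg d$, the mean overlap of a retrieval state is at most $1-\widetilde\alpha/d+o(1)$.

**Outline of the paper.** Section II defines the model and states the main theorem. Section III treats the first step, and Sections IV and V give the upper and lower bounds on storage. Section VI discusses the results. The longer proofs are in the Appendices.

## II. Model definition

A *neuron* of dimension $d$ is a compact subset $M$ of the unit sphere of $\mathbb R^d$ with two properties.

- It is homogeneous: the group of orthogonal maps preserving $M$ acts transitively on it.
- It is isotropic: its invariant probability measure $\nu$ has mean zero and covariance $\mathbb I/d$.

Examples are Ising spins, the spheres of [4], the Potts simplex and the projective spaces of [6].

The pattern spins $\xi_i^\mu$, with $i\le N$ and $\mu\le P=\lfloor\alpha N\rfloor$, are independent with law $\nu$. For $S\in M^N$, the energy, couplings and Mattis magnetizations are
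$$
\mathcal H(S)=-\frac12\sum_{i\ne j}S_i\cdot \mathbb J_{ij}S_j,\qquad 
\mathbb J_{ij}=\frac1N\sum_\mu\xi_i^\mu(\xi_j^\mu)^{\intercal},\qquad 
m_\mu(S)=\frac1N\sum_i\xi_i^\mu\cdot S_i .
$$
The law of the patterns is unchanged if a separate symmetry of $M$ is applied at each site. We call this gauge invariance. The limit $N\to\infty$ is always taken first, and "w.h.p." means with probability tending to one in this limit.

**First-step capacity.** Let $\pi(z)$ be a point of $M$ maximizing $s\cdot z$. The convex function $\max_{s\in M}s\cdot z$ is differentiable almost everywhere, so $\pi$ is unique and continuous at almost every $z$. The update
$$
S_i(1)=\pi\Big(\sum_{j\ne i}\mathbb J_{ij}S_j(0)\Big)
$$
reduces to the versor rule of [4] on the sphere. A *cue* is a configuration $S(0)$, independent of the patterns $\mu\ge2$, with $m_1(S(0))\to m_0$ in probability. We define $\widetilde\alpha$ as the supremum of the loads for which $\lim_N\mathbb E\,m_1(S(1))>m_0$ for all small enough $m_0>0$.

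**Storage capacity.** For a set $\mathcal S$ of configurations, put
$$
Z(\mathcal S)=\int_{\mathcal S}\exp\Big(\frac{\beta N}2\sum_\mu m_\mu^2\Big)\,d\nu^{\otimes N}.
$$
The network has a *retrieval state* at $(\alpha,\beta)$, with threshold $m_*\in(0,1)$, if for some $\epsilon>0$, w.h.p.,
$$
Z(|m_1-m_*|\le\epsilon)\le e^{-\epsilon N}Z(m_1\ge m_*).\tag{1}
$$
The state may be metastable and $m_*$ may be arbitrarily small. We write $\langle\cdot\rangle$ for the Gibbs measure associated with $Z$, conditioned on $m_1\ge m_*$. The mean overlap of the state is $\overline m=\limsup_N\mathbb E\langle m_1\rangle$. The storage capacity $\alpha_c$ is the supremum of the loads at which a retrieval state exists for some $\beta$.

By Hoeffding's inequality, $\max_i\|\mathbb J_{ii}-(\alpha/d)\mathbb I\|\to0$ in probability. Hence $-\frac N2\sum m_\mu^2$ differs from $\mathcal H$ by a constant plus a uniform $o(N)$, and (1) means the same for both energies.

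The definition also covers zero temperature. Suppose that w.h.p. the least energy in the shell $|m_1-m_*|\le\epsilon$ exceeds the least energy in $\{m_1\ge m_*\}$ by $\epsilon N$. A product of small balls around the minimizer has measure $e^{-O(N)}$, and $\|\mathbb J\|$ is bounded w.h.p. Thus (1) holds for all large $\beta$.

**Theorem 1.** *For a sequence of neurons of dimensions $d\to\infty$, put*
$$
x_d=\frac{\widetilde\alpha}{d},\qquad y_d=\frac{2\log d}{d^2}\,\alpha_c .
$$
*(i) Every such sequence satisfies $\limsup_d\,(x_d+\sqrt{y_d})\le1$.*

*(ii) For all $x,y\ge0$ with $x+\sqrt y\le1$, there is a sequence of finite neurons with $(x_d,y_d)\to(x,y)$.*

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$, and
$$
\ell=\log d,\qquad \kappa=2/\sqrt d .
$$
A random vector $U$ is *$\tau$-subgaussian* if $\mathbb Ee^{v\cdot U}\le e^{\tau|v|^2/2}$ for all $v$.

## III. The first step of retrieval dynamics

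### A. Signal-to-noise analysis

The Gaussian width of $M$ is $w=\mathbb E\max_{s\in M}s\cdot g\le\sqrt d$.

**Proposition 2.** *For every neuron, $\widetilde\alpha=w^2$.*

*Proof.* We follow the signal-to-noise computation of [4]. Condition on the cue and on the first pattern. The field at site $i$ is $(m_0+o(1))\xi_i^1$ plus $P-1$ independent centered terms. Each has covariance $\frac{N-1}{N^2d^2}\mathbb I$ and fourth moment $O(N^{-2})$. The central limit theorem and gauge invariance give
$$
\lim_N\mathbb E\,m_1(S(1))=\Phi(m_0d/\sqrt\alpha),\qquad \Phi(u)=\mathbb E\,\xi\cdot\pi(u\xi+g),
$$
where $\xi\sim\nu$ is independent of $g$. Shifting the Gaussian gives $\Phi(u)=\mathbb E[\xi\cdot\pi(g)\,e^{u\xi\cdot g-u^2/2}]$. Thus $\Phi$ is smooth and $\Phi(0)=0$. By isotropy, $\Phi'(0)=\mathbb E[\pi(g)\cdot g]/d=w/d$. A faint overlap is therefore multiplied by $w/\sqrt\alpha$. ∎

For Ising spins this is the known value $2/\pi$ [2]. For the sphere it is $(\mathbb E|g|)^2\sim d$.

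### B. The Gaussian part of a neuron

By homogeneity, $\pi(g)$ has law $\nu$. We can therefore represent a pattern spin as
$$
\xi=\pi(g)=\zeta+\frac wd\,g,\tag{2}
$$
which defines $\zeta$. Then
$$
|\zeta|^2=1-\frac{2w}d\max_{s\in M}s\cdot g+\frac{w^2}{d^2}|g|^2 .
$$
Both $\max_s s\cdot g$ and $|g|$ are 1-Lipschitz. Gaussian concentration, with deviations $d^{1/4}$, gives
$$
\mathbb E|\zeta|^2=1-x_d,\qquad \mathbb P\big(|\zeta|^2>1-x_d+5d^{-1/4}\big)\le2e^{-\sqrt d/2}.\tag{3}
$$
A neuron with first-step capacity $xd$ thus spends a fraction $x$ of its squared norm on a Gaussian component. We show next that this component cannot support storage at loads $\alpha\gg d$.

## IV. The network above saturation

### A. A bound valid at all temperatures

Consider the problem of estimating one spin $\xi\sim\nu$ from $z_t=\sqrt t\,\xi+g$, with $g$ independent of $\xi$. Put
$$
\psi(t)=\mathbb E\big|\mathbb E[\xi\mid z_t]\big|^2,\qquad \Lambda=\sup_{t>0}\frac{\psi(t)}t .
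$$

**Theorem 3.** *For every neuron of any dimension $d$,*
$$
\sqrt{\alpha_c}\le\sqrt d+d\sqrt\Lambda .\tag{4}
$$
*Moreover, every retrieval state at a load $\alpha>d$ satisfies*
$$
\overline m\le1-\frac{\widetilde\alpha}d+\frac{2\sqrt{\widetilde\alpha}}{\sqrt\alpha-\sqrt d}.\tag{5}
$$

The proof is in Appendix A. Its order parameter $r$ is the squared length, per site, of the projection of the pattern on the linear span of many replicas. A new neuron learns its pattern spin only through its cavity fields. However the replicas are organized, these fields together have a signal-to-noise ratio of at most $\lambda_0r$, where
$$
\lambda_0=\frac{d^2}{(\sqrt\alpha-\sqrt d)^2}.
$$
The new neuron cannot do better than the Bayes estimator. On average this gives $r\le\Lambda\lambda_0r$, which forces $\Lambda\lambda_0\ge1$.

The map $r\mapsto\psi(\lambda r)$ is the state evolution of Bayesian rank-one matrix estimation [9]. The idea that Bayesian inference limits ferromagnetic order at every temperature goes back to Nishimori [10]. Theorem 3 is a bound of this kind for metastable states and Hebbian couplings.

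### B. Large spin dimension

**Lemma 4.** *Fix $A>0$. Suppose that, along a sequence of neurons with $d\to\infty$, one can write $\xi=\zeta+\gamma$, where $\gamma$ is $\kappa$-subgaussian and*
$$
\mathbb E|\zeta|^2\le A^2,\qquad\mathbb P(|\zeta|>A)\le2e^{-\sqrt d/2}.
$$
*The two parts need not be independent. Then $\xi$ is $\tau$-subgaussian with $\tau=(A^2+o(1))/(2\ell)$, and*
$$
\Lambda\le\frac{A^4+o(1)}{2\ell}.
$$

The proof is in Appendix B.

*Proof of Theorem 1(i).* Pass to a subsequence on which $x_d\to x$. By (2) and (3), Lemma 4 applies with any $A>\sqrt{1-x}$. Equation (4) then gives $\limsup y_d\le(1-x)^2$. ∎

## V. The network below saturation

### A. Neurons with a spike and a halo

Fix $a\in(0,1]$ and a vector $v\in\mathbb R^d$ with
$$
v_1=0,\qquad |v|^2=1-a^2,\qquad \|v\|_\infty^2\le\kappa .\tag{6}
$$
Let $M(a,v)$ be the orbit of $ae_1+v$ under permutations and sign changes of the coordinates. This is a finite neuron. For large $d$, each state is uniquely of the form $a\sigma+u$, with a *spike* $\sigma\in\{\pm e_1,\dots,\pm e_d\}$ and a *halo* $u\perp\sigma$.

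**Theorem 5.** *Fix $a\in(0,1]$ and $0<\rho<a^4$. Choose $0<\delta\le\rho/256$ and $b\ge1$ with*
$$
\frac{a^4\delta}2+\frac1b<a^2(a^2-\sqrt\rho).\tag{7}
$$
*For all large $d$, all $v$ satisfying (6) and all $0<\alpha\le\rho d^2/(2\ell)$, the network with neuron $M(a,v)$ has a retrieval state at $\beta=b\ell$. Its threshold is $m_*=a^2(1-\delta)+3d^{-1/8}$.*

The proof is in Appendix C. The picture behind it is that at this temperature the spikes freeze while the halos fluctuate. The correct spike receives a signal $a^4$. Only the frozen spikes produce static crosstalk, so the strongest wrong spike receives about $a^2\sqrt{2\alpha\ell}/d$. The two balance at $\alpha=a^4d^2/(2\ell)$.

### B. Attaining the whole region

*Proof of Theorem 1(ii).* First let $y>0$, and put $a^2=\sqrt y$. Let $k=\lceil\sqrt d\rceil$ and $n=d-1-k$. Let $g^*\in\mathbb R^n$ list the absolute values of the last $n$ coordinates of $g$ in decreasing order, and put $o=\mathbb Eg^*$.

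The empirical law of these absolute values converges in the quadratic Wasserstein distance, in mean square. Hence $\mathbb E|g^*-o|^2=o(n)$ and $|o|^2\sim n$. Also $\|o\|_\infty=O(\sqrt\ell)$.

Let $v$ consist of a zero, then $k$ entries equal to $\sqrt{(1-a^2-x)/k}$, then the vector $\sqrt x\,o/|o|$. It satisfies (6) for large $d$, and
$$
\sqrt x\,|o|\le w\le\sqrt x\,\mathbb E|g|+\sqrt{k+1}\,\mathbb E\|g\|_\infty .
$$
The lower bound comes from choosing favorable signs and sorting the last $n$ coordinates. Proposition 2 gives $x_d\to x$.

Theorem 5 gives $\liminf y_d\ge a^4$. The coordinates of the halo have independent signs, so it is $\kappa$-subgaussian. Lemma 4 with $\zeta=a\sigma$, together with (4), gives $\limsup y_d\le a^4$. Thus $y_d\to y$.

The case $y=0$ follows by a diagonal argument. ∎

On the boundary $x+\sqrt y=1$, the threshold in Theorem 5 can be taken arbitrarily close to $a^2=1-x$. The same neurons therefore show that (5) is asymptotically sharp.

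## VI. Discussion

The trade-off observed in [4] is present for all homogeneous isotropic neurons, but it is much milder than the sphere suggests. A neuron can keep 99% of the largest first-step capacity and still store a load of order $d^2/\log d$.

Both capacities are controlled by the decomposition (2). A faint cue produces an almost Gaussian field. To transmit the small bias in that field, the neuron must be able to point along a typical Gaussian direction. Homogeneity then forces the patterns to contain a Gaussian part, which is lost in the crosstalk once $\alpha\gg d$.

Several questions remain open.

- *Zero temperature.* Our upper bounds include this case, but our construction does not. Frozen halos would add crosstalk, and the heuristic of Section V then gives $y=(1-x)^3$. We have not proved this value or its optimality.
- *Almost spherical neurons.* Theorem 1 resolves storage on the scale $d^2/\log d$. The term $\sqrt d$ in (4) prevents our method from reaching the $1/d$ law of [4].
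- *Later steps.* We do not show that an amplified faint cue eventually enters the retrieval state.

## Appendix A: Cavity proof of the storage bound

Fix a neuron and a retrieval state at $(\alpha,\beta)$. We may assume $\alpha>d$. Fix $\lambda>\lambda_0$. Constants may depend on these data, but not on $N$.

### 1. A lower bound on the crosstalk

Let $\Xi_B$ be the matrix with $Nd$ rows whose columns are the patterns $\mu\notin B$.

**Lemma 6.** *For every $\epsilon>0$, w.h.p., for all $B$ with $|B|\le N^{1/6}$, the $Nd$ singular values of $\Xi_B/\sqrt N$ lie within $1+\epsilon$ of $\sqrt{\alpha/d}$.*

*Proof.* We use the spectrum universality theorem of [11]. Let $X=Z_0+\sum_jZ_j$ be a self-adjoint $n\times n$ matrix, with $Z_0$ deterministic and the $Z_j$ independent, centered and of norm at most $R$. Put
$$
s^2=\|\mathbb E(X-Z_0)^2\|,\qquad s_*^2=\sup_{|u|=|v|=1}\mathbb E|\langle u,(X-Z_0)v\rangle|^2 .
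$$
Except with probability $ne^{-t}$, the spectrum of $X$ is within Hausdorff distance $C(s_*t^{1/2}+R^{1/3}s^{2/3}t^{2/3}+Rt)$ of the spectrum of a Gaussian matrix with the same mean and covariance.

Apply this to
$$
X=\begin{pmatrix}\mathbb I&\Xi_B/\sqrt N\\ \Xi_B^\intercal/\sqrt N&0\end{pmatrix},
$$
with one summand for each pattern spin. Here $R,s_*=O(N^{-1/2})$ and $s=O(1)$, so the distance is $o(1)$ for $t=N^{1/5}$. The positive eigenvalues of $X$ are $\frac12+\sqrt{\frac14+\varsigma^2}\ge1$, where $\varsigma$ runs over the singular values in question.

The singular values of a standard Gaussian $n\times p$ matrix, $n\le p$, lie within $\sqrt n+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$ [12]. A union bound over the at most $(P+1)^{N^{1/6}}$ sets $B$ completes the proof. ∎

### 2. The order parameter

For configurations $S^1,\dots,S^K$, let $\mathbf m=(m_1(S^k))_{k\le K}$ and $Q_{kl}=S^k\cdot S^l/N$. For $\eta>0$, define
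$$
r_{K,\eta}=\max_{c\in\mathbb R^K}\big\{2c\cdot\mathbf m-c^\intercal Qc-\eta|c|^2\big\}=\mathbf m^\intercal(Q+\eta\mathbb I)^{-1}\mathbf m .\tag{A1}
$$
This lies in $[0,1]$ and cannot decrease when configurations are added. For independent replicas drawn from the retrieval state, put
$$
r_*=\sup_{K,\eta}\ \limsup_{N\to\infty}\mathbb E\langle r_{K,\eta}\rangle .
$$
Taking $K=1$ shows that $r_*\ge m_*^2>0$.

**Lemma 7.** *Let $c(\mathbf m,Q)\in\mathbb R^K$ be Lipschitz, put $\phi=\sum_kc_kS_1^k$, and let $f$ be continuous on $M\times\mathbb R^d$. For every $\epsilon>0$ and all large $N$, there are a random $t\in[0,\lambda]$ and an estimator $\widehat\phi$ such that*
$$
\mathbb Et\le\lambda(r_*+\epsilon),\qquad \mathbb E\langle f(\xi_1^1,\phi)\rangle\le\mathbb Ef(\xi,\widehat\phi)+\epsilon .
$$
*Here $\widehat\phi$ is a function of $\sqrt t\,\xi+g$ and of auxiliary variables, including $t$, that are independent of $(\xi,g)$. If $K=1$ and $c=1$, then $\widehat\phi\in M$.*

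*Proof.* Write $\xi=\xi_1^1$. A superscript $-$ denotes a quantity computed on the sites $2,\dots,N$, still normalized by $N$. Replacing $c(\mathbf m,Q)$ by $c(\mathbf m^-,Q^-)$ changes the expectation by $o(1)$, and we do so.

*Step 1: removing a site.* Define the cavity field $h(S^-)=\sum_\mu m_\mu^-\xi_1^\mu$. Then
$$
\frac N2\sum_\mu m_\mu^2=\frac N2\sum_\mu(m^-_\mu)^2+S_1\cdot h(S^-)+\frac12S_1\cdot\mathbb J_{11}S_1 .
$$
The last term converges in probability to a constant, uniformly in $S_1$.

Let $G^-$ be the Gibbs measure of the first term, conditioned on $m_1^-\ge m_*$. It is independent of the pattern spins at site 1. The conditions $m_1\ge m_*$ and $m_1^-\ge m_*$ differ only where $|m_1-m_*|\le1/N$. By (1), the retrieval state is therefore within total variation $o(1)$, in probability, of
$$
G'(dS^-,ds)\propto e^{\beta s\cdot h(S^-)}\,G^-(dS^-)\,\nu(ds).
$$
This is the only use of the barrier.

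Let $\Omega$ be the event of Lemma 6 for the sites $2,\dots,N$, with a tolerance so small that the squared singular values exceed $d/\lambda$. We work on $\Omega$. Off $\Omega$ we set $t=0$ and let $\widehat\phi$ be any point of $M$.

On $\Omega$ we have $\sum_\mu(m_\mu^-)^2\le C$ for every configuration. Put
$$
W(S^-)=\int e^{\beta s\cdot h(S^-)}\nu(ds).
$$
Jensen's inequality gives $W\ge1$. Hoeffding's inequality shows that each moment of $W$ over the pattern spins at site 1 is bounded, uniformly in $N$ and $S^-$.

*Step 2: full replicas from cavity replicas.* Draw $T^1,\dots,T^L$ independently from $G^-$, and put $h^l=h(T^l)$. Then draw $K$ independent pairs $(l_k,s_k)$ from the law on $\{1,\dots,L\}\times M$ proportional to $e^{\beta s\cdot h^l}\nu(ds)$. We use the configurations $(T^{l_k},s_k)$ in place of $K$ replicas from $G'$.

For a bounded observable, the average over the pairs is a ratio of two averages over $(l_1,\dots,l_K)\in\{1,\dots,L\}^K$. Its $G'$ average is the ratio of the corresponding $(G^-)^{\otimes K}$ integrals. Both denominators are at least one. By the moment bounds on $W$, the numerators differ by $O(L^{-1/2})$ in $L^2$, and so do the denominators. The replacement therefore costs $O(L^{-1/2})$, uniformly in $N$. Fix $L$ so that this is below $\epsilon/3$.

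*Step 3: the fields as a Gaussian channel.* Condition on the cavity patterns and on the $T^l$. Let $B$ consist of the index 1 and all $\mu$ with $\max_l|m_\mu^-(T^l)|>N^{-1/20}$. A similar separation of the large overlaps is used in [8]. We have $|B|\le1+CLN^{1/10}\le N^{1/6}$, and
$$
h^l=m_1^-(T^l)\,\xi+\sum_{\mu\in B\setminus\{1\}}m_\mu^-(T^l)\,\xi_1^\mu+n^l .
$$
The noise $(n^l)_{l\le L}$ is independent of the other terms. It is a sum of independent, uniformly small, centered vectors. Its covariance is $R\otimes\mathbb I$, where $R$ is bounded and, for all $p\in\mathbb R^L$,
$$
p^\intercal Rp=\frac1{dN^2}\Big|(\Xi^-_B)^\intercal\sum_lp_lT^l\Big|^2\ge\frac1\lambda\,p^\intercal Q^-p .\tag{A2}
$$
Here and below, $Q^-$ and $\mathbf m^-$ refer to $T^1,\dots,T^L$.

Changing each $h^l$ by at most $\Delta$ multiplies the density of the $K$ pairs by a factor between $e^{-2K\beta\Delta}$ and $e^{2K\beta\Delta}$. The average of $f$ over the pairs is thus a bounded, uniformly Lipschitz function of the fields. By the Lindeberg central limit theorem, we may replace the noise by a Gaussian with covariance $(R+\eta'\mathbb I/\lambda)\otimes\mathbb I$. For a small enough fixed $\eta'>0$, this costs at most $\epsilon/3+o(1)$. Let $\widehat\phi$ be the resulting value of $\sum_kc_ks_k$.

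Treat the spins $\xi_1^\mu$ with $\mu\in B\setminus\{1\}$ as auxiliary variables. Whitening and rotating the $L$ fields reduces them to $\sqrt t\,\xi+g$ and independent noise. By (A1) and (A2),
$$
t=(\mathbf m^-)^\intercal\Big(R+\frac{\eta'}\lambda\mathbb I\Big)^{-1}\mathbf m^-\le\lambda\,r^-_{L,\eta'}(T^1,\dots,T^L)\le\lambda .
$$

*Step 4: cavity replicas from full replicas.* Draw $K'$ replicas from $G'$, and keep each with probability $1/W(S^-)$. The retained cavity configurations are independent with law $G^-$. The acceptance probability is $1/\int W\,dG^-$, and the integral has bounded expectation on $\Omega$. For a large fixed $K'$, at least $L$ replicas are therefore retained, except with probability $\epsilon/2$.

The quantity (A1) is monotone under adding replicas, and it changes by $O(1/N)$ when site 1 is restored. Hence, for large $N$,
$$
\mathbb E\,r^-_{L,\eta'}\le\mathbb E\langle r_{K',\eta'}\rangle+\epsilon/2+o(1)\le r_*+\epsilon .
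$$
This gives the bound on $\mathbb Et$. ∎

### 3. Proof of the capacity bound (4)

Take $c=(Q+\eta\mathbb I)^{-1}\mathbf m$ and $f(\xi,\phi)=2\xi\cdot\phi-|\phi|^2$. By (A1),
$$
r_{K,\eta}\le\frac1N\sum_if\Big(\xi_i^1,\sum_kc_kS_i^k\Big).
$$
The sites are exchangeable, and the conditional mean maximizes $\mathbb Ef(\xi,\widehat\phi)$. Lemma 7 therefore gives, for large $N$,
$$
\mathbb E\langle r_{K,\eta}\rangle\le\mathbb E\psi(t)+\epsilon\le\Lambda\lambda(r_*+\epsilon)+\epsilon .
$$
Hence $r_*\le\Lambda\lambda r_*$. Since $r_*>0$ and $\lambda>\lambda_0$ is arbitrary, $\Lambda\lambda_0\ge1$. This is (4). ∎

### 4. Proof of the overlap bound (5)

Let $I$ denote mutual information. We use two standard facts. First, $I(\xi;z_t)\le t/2$. Second, if $U$ is $\tau$-subgaussian, then for any random variable $Y$,
$$
\mathbb E\big|\mathbb E[U\mid Y]\big|^2\le2\tau I(U;Y).\tag{A3}
$$
To obtain (A3), apply the Donsker–Varadhan inequality to $v\cdot U$ under the conditional law, and optimize over $v$.

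Apply Lemma 7 with $K=1$, $c=1$ and $f=\xi\cdot\phi$. An observation at a ratio $t\le\lambda$ can be simulated from $z_\lambda$. It therefore suffices to bound $\mathbb E\,\xi\cdot\widehat\phi$ for estimators $\widehat\phi(z_\lambda)\in M$. Replace $\widehat\phi(z)$ by $O^{-1}\widehat\phi(Oz)$, with $O$ a uniformly random symmetry of $M$. This preserves the expectation and gives $\widehat\phi$ the law $\nu$.

Now use (2) twice, writing $\xi=\zeta+\frac wdg_1$ and $\widehat\phi=\zeta'+\frac wdg_2$. We can do so in such a way that $g_1,\xi,z_\lambda,\widehat\phi,g_2$ is a Markov chain. Then
$$
\mathbb E\,\xi\cdot\widehat\phi=\mathbb E\,\zeta\cdot\zeta'+\frac wd\,\mathbb E\,g_1\cdot\widehat\phi+\frac wd\,\mathbb E\,\zeta\cdot g_2\le1-\frac{w^2}d+\frac{2w}d\sqrt\lambda .
$$
We used (3) for the first term. For the other two we used (A3) and $I(g_1;g_2)\le\lambda/2$. Letting $\lambda\downarrow\lambda_0$ gives (5). ∎

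## Appendix B: The single-neuron channel at large $d$

We prove Lemma 4.

### 1. The subgaussian constant

For a unit vector $v$, the variable $X=v\cdot\xi$ is centered, has variance $1/d$, and satisfies $|X|\le1$. With $A'=A+d^{-1/8}$, the hypotheses give $\mathbb P(X>A')\le3e^{-d^{1/4}/4}$.

If $\theta\ge4\ell/A^2$, then $\log\mathbb Ee^{\theta X}\le\theta\le A^2\theta^2/(4\ell)$.

If $0\le\theta\le4\ell/A^2$, use $e^u\le1+u+\frac12u^2e^{u_+}$. For large $d$ this gives
$$
\mathbb Ee^{\theta X}\le1+\frac{\theta^2}2\Big(\frac{e^{\theta A'}}d+e^\theta\,\mathbb P(X>A')\Big)\le1+\theta^2e^{\theta A'-\ell}.
$$
When $\theta A'\le\ell/2$, the logarithm is at most $\theta^2/\sqrt d$. Otherwise $\theta$ is of order $\ell$, and the logarithm is at most
$$
(\theta A'-\ell)_++\log(1+\theta^2)\le\frac{(A^2+o(1))\theta^2}{4\ell}.
$$
Thus $\tau=(A^2+o(1))/(2\ell)$ is admissible. This is the mechanism of the Kearns–Saul inequality for rare Bernoulli variables [13].

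### 2. The bound on $\Lambda$

Applying (A3) to $\gamma$ gives
$$
\sqrt{\psi(t)}\le A+\sqrt{\kappa t}.\tag{B1}
$$
The function $\psi$ is nondecreasing and takes values in $[0,1]$. The I-MMSE identity [14] states that $I(\xi;z_t)=\frac12\int_0^t(1-\psi(u))\,du$.

Put $T=\ell^2$. For $t\ge T$ we have $\psi(t)/t\le\ell^{-2}$, so let $t<T$. Since $\int_0^T[\psi(u+t)-\psi(u)]\,du\le t$, there is a $t'\in[0,T]$ with
$$
\psi(t'+t)-\psi(t')\le t/T .
$$
Let $z$ and $z'$ be conditionally independent observations of $\xi$ at ratios $t$ and $t'$. Together they are equivalent to one observation at ratio $t+t'$. Put $U=\mathbb E[\xi\mid z']$ and $U^+=\mathbb E[\xi\mid z,z']$. Then $\mathbb E|U^+-U|^2\le t/T$, and
$$
\begin{aligned}
I(z;z')&=I(\xi;z)+I(\xi;z')-I(\xi;z,z')\\
&=\frac12\int_0^t[\psi(t'+u)-\psi(u)]\,du\le\frac t2\,\psi(2T).
\end{aligned}
$$
By Jensen's inequality, $U$ is $\tau$-subgaussian. Write $\mathbb E[\xi\mid z]=\mathbb E[U\mid z]+\mathbb E[U^+-U\mid z]$ and apply (A3) to the first term. With (B1), this gives
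$$
\sqrt{\frac{\psi(t)}t}\le\sqrt{\tau\,\psi(2T)}+\frac1\ell\le\frac{A^2+o(1)}{\sqrt{2\ell}},
$$
uniformly in $t<T$. ∎

## Appendix C: The free-energy barrier

We prove Theorem 5. We condition on the first pattern, $\xi^1=a\sigma^*+u^*$. In this appendix $o(1)$ tends to zero as $d\to\infty$, and $N$ is large depending on $d$.

### 1. Decomposition of the energy

Write $S=a\sigma+u$, where $\sigma$ and $u$ now collect all sites. Let $\nu_\sigma$ be the conditional law of $u$ given $\sigma$. Under $\nu_\sigma$, the vector $u$ is $\kappa$-subgaussian.

For $p\in(\mathbb R^d)^N$ and $\mu\ge2$, put $X_\mu(p)=\xi^\mu\cdot p/\sqrt N$. Up to an additive constant,
$$
\frac N2\sum_\mu m_\mu^2=\frac N2m_1^2+a^2\mathcal E(\sigma)+\sum_{\mu\ge2}V_\mu(\sigma,u),
$$
where
$$
\mathcal E(p)=\frac12\sum_{\mu\ge2}\Big(X_\mu(p)^2-\frac{|p|^2}{Nd}\Big),\qquad 
V_\mu=aX_\mu(\sigma)X_\mu(u)+\frac12X_\mu(u)^2-\frac{1-a^2}{2d}.
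$$

By Lemma 4 with $A=1$ and $\gamma=0$, the variable $X_\mu(p)$ is $|p|^2/(N\ell)$-subgaussian. The coordinates of a pattern spin have independent signs, so $X_\mu(u)$ is $\kappa$-subgaussian for every halo $u$. Recall that a $\tau$-subgaussian scalar satisfies $\mathbb Ee^{X^2/(4\tau)}\le\sqrt2$.

We repeatedly use the following estimate. Let $X=(X_\mu(p^j))_j$ for at most three vectors $p^j$ with $|p_i^j|\le1$, and put $\Gamma_{jk}=p^j\cdot p^k/N$. Let $\mathcal Q=\frac12X^\intercal\Theta X$, with $\Theta$ symmetric and $\|\Theta\|=O(\ell)$. If $\mathbb Ee^{2|\mathcal Q|}$ is uniformly bounded, then for large $N$,
$$
\log\mathbb Ee^{\mathcal Q-\mathbb E\mathcal Q}=\frac{\operatorname{Tr}[(\Theta\Gamma)^2]}{4d^2}+O(\ell^3/d^3).\tag{C1}
$$
Indeed, along any subsequence on which $\Gamma$ converges, the central limit theorem and uniform integrability give $\mathbb Ee^{\mathcal Q}\to\det(\mathbb I-\Theta\Gamma/d)^{-1/2}$. This also shows that (C1) is uniform in the vectors. Summed over the patterns, its error is $o(1)N$.

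### 2. The spikes

Apply (C1) with $\mathcal Q=\pm\frac12\sqrt\ell\,X_\mu(p)^2$. This gives $\mathbb Ee^{\pm\sqrt\ell\,\mathcal E(p)}\le e^N$. Let $p_F$ denote $p$ with the sites outside $F$ set to zero. There are $2^N$ sets $F$ and $(2d)^N$ spike configurations. By union bounds, w.h.p.,
$$
\max_F|\mathcal E(\sigma^*_F)|\le\frac{2N}{\sqrt\ell},\qquad\max_\sigma|\mathcal E(\sigma)|\le2N\sqrt\ell .\tag{C2}
$$

Let $D$ be the set of $\sigma$ that differ from $\sigma^*$ at no more than $\delta N$ sites. For $\sigma\in D$, let $F$ be the set of these sites, and put $X'_\mu=X_\mu(\sigma^*_{F^c})$ and $X''_\mu=X_\mu(\sigma_F)$. Then $\mathcal E(\sigma)-\mathcal E(\sigma^*_{F^c})$ is the centered sum of the terms $X_\mu'X_\mu''+\frac12X_\mu''^2$.

Take $\mathcal Q=\theta(X'X''+\frac12X''^2)$ with $\theta=2\ell/\sqrt\rho$. Since $\delta\le\rho/256$,
$$
2|\mathcal Q|\le\theta\sqrt\delta\,X'^2+\frac{2\theta}{\sqrt\delta}X''^2\le\frac\ell4X'^2+\frac\ell{4\delta}X''^2 .
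$$
The variables $X'$ and $X''$ are independent, so $\mathbb Ee^{2|\mathcal Q|}\le2$. The trace in (C1) is at most $2\delta\theta^2$. Therefore
$$
\mathbb E\exp\big(\theta[\mathcal E(\sigma)-\mathcal E(\sigma^*_{F^c})]\big)\le e^{(\delta\ell+o(1))N}.
$$
Also $|D|\le4^Ne^{\delta\ell N}$. Hence w.h.p. all these differences are at most $(2\delta\ell+2)N/\theta$. With (C2),
$$
\max_{\sigma\in D}\mathcal E(\sigma)\le(\delta\sqrt\rho+o(1))N .\tag{C3}
$$

### 3. The halos

Put
$$
Y(\sigma)=\int e^{\beta\sum_\mu V_\mu(\sigma,u)}\,\nu_\sigma(du).
$$
By gauge invariance, $\mathcal A=\mathbb Ee^{\beta\sum_\mu V_\mu(\sigma,u)}$ does not depend on $(\sigma,u)$. Markov's inequality gives, w.h.p.,
$$
\sum_{\sigma\in D}Y(\sigma)\le\mathcal A\,e^{(\delta\ell+2)N}.\tag{C4}
$$
We claim that, w.h.p.,
$$
Y(\sigma^*)\ge\mathcal A\,e^{-7b\sqrt\ell\,N}.\tag{C5}
$$
The proof combines a second moment with concentration, as in Frieze [15]. Write $Y=Y(\sigma^*)$.

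*Second moment.* Apart from its constant term, $V_\mu$ is bounded in absolute value by $\sqrt\kappa\,X_\mu(\sigma)^2+X_\mu(u)^2/\sqrt\kappa$. Since $\beta\sqrt\kappa\to0$, Hölder's inequality shows that (C1) applies to $\pm\beta V_\mu(\sigma^*,u)$ and to $\beta V_\mu(\sigma^*,u)+\beta V_\mu(\sigma^*,u')$. With $q=u\cdot u'/N$, the respective traces are
$$
\beta^2(1-a^4)\qquad\text{and}\qquad\beta^2\big[2(1-a^4)+4a^2q+2q^2\big].
$$
For independent halos, $Nq$ is $\kappa N$-subgaussian. Consequently,
$$
\frac{\mathbb EY^2}{\mathcal A^2}\le e^{o(1)N}\iint e^{b^2\ell N|q|}\,d\nu_{\sigma^*}d\nu_{\sigma^*}\le2e^{(b^4\ell^2\kappa/2+o(1))N}\le e^N .
$$
The Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathcal A/2)\ge e^{-N}/4$.

*Concentration.* Let $\langle\cdot\rangle_\mu$ be the halo Gibbs measure without pattern $\mu$. Adding that pattern changes $\log Y$ by $\Delta_\mu=\log\langle e^{\beta V_\mu}\rangle_\mu$. Jensen's inequality gives $\cosh\Delta_\mu\le\langle\cosh\beta V_\mu\rangle_\mu$. Let $\mathbb E_\mu$ average over pattern $\mu$. For $|t|\le1$, (C1) gives
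$$
\mathbb E_\mu\cosh(t\Delta_\mu)\le1+t^2(\mathbb E_\mu\cosh\Delta_\mu-1)\le1+t^2\beta^2/d^2 .
$$
Reveal the patterns one at a time, and let $\mathbb E'$ be the expectation given those before $\mu$. The $\mu$th martingale increment of $\log Y$ equals that of $\Delta_\mu$. By Jensen's inequality, its conditional moment generating function is at most
$$
\mathbb E'e^{t\Delta_\mu}\;\mathbb E'e^{-t\Delta_\mu}\le\big(\mathbb E'\cosh(t\Delta_\mu)\big)^2 .
$$
Hence $\mathbb Ee^{t(\log Y-\mathbb E\log Y)}\le e^{t^2b^2\ell N}$. Taking $t=\pm1/(b\sqrt\ell)$ gives
$$
\mathbb P\big(|\log Y-\mathbb E\log Y|>3b\sqrt\ell\,N\big)\le2e^{-2N}.
$$
This is smaller than $e^{-N}/4$, so $\mathbb E\log Y\ge\log(\mathcal A/2)-3b\sqrt\ell\,N$. A second use of the same bound proves (C5).

### 4. Comparing the shell with the memory

Call a halo *bad* if $|\xi^1\cdot u|>d^{-1/8}N$. Under every $\nu_\sigma$, this has probability at most $2e^{-Nd^{1/4}/4}$. By (C2), the factor $e^{\beta(Nm_1^2/2+a^2\mathcal E(\sigma))}$ is at most $e^{O(\ell^{3/2})N}$. Markov's inequality then shows that w.h.p. the total weight of bad halos, summed over all $\sigma$, is at most $\mathcal Ae^{-Nd^{1/4}/5}$. The same bound holds without that factor. Bad halos are therefore negligible, both in (C5) and in the shell.

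For any other halo,
$$
\Big|m_1-a^2\,\frac{\sigma^*\cdot\sigma}N\Big|\le\sqrt\kappa+d^{-1/8}\le2d^{-1/8}.
$$
If $|m_1-m_*|\le d^{-1/8}$, it follows that $\sigma^*\cdot\sigma\ge(1-\delta)N$. Each mismatched site contributes at most zero to this product, so $\sigma\in D$. If instead $\sigma=\sigma^*$, then $m_1=a^2+o(1)>m_*$.

Bound the shell using (C3) and (C4), and bound the weight of $\sigma^*$ from below using (C2) and (C5). This gives, w.h.p.,
$$
\begin{aligned}
\frac1{\beta N}\log\frac{Z(|m_1-m_*|\le d^{-1/8})}{Z(m_1\ge m_*)}
&\le\frac{a^4}2\big[(1-\delta)^2-1\big]+a^2\delta\sqrt\rho+\frac\delta b+o(1)\\
&=-\delta\Big[a^2(a^2-\sqrt\rho)-\frac{a^4\delta}2-\frac1b\Big]+o(1).
\end{aligned}
$$
By (7), this is negative for large $d$, which proves (1). ∎
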